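\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\G}{\bm{G}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\KL}{\mathrm{KL}}

\title{The Optimal Worst-Case Success Probability of List Decoding\\ (Partial) Unit Memory Codes over Large Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a decoder for (Partial) Unit Memory codes that passes parts of the memory between blocks, after a row scaling of the code over an extension field. We compute its success probability for memoryless and finite-state channels. The result contains the expressions of Puchinger, M\"uelich and Bossert as its coarsest case and is never smaller. In the Hamming metric, for the worst error words of given weights, we determine the best success probability of all linear codes with the same parameters, when the field is large compared to the list size. Folded codes approach this value in polynomial time, with an arbitrarily small loss in rate and relative error weight.
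\end{abstract}

\section{Introduction}

Unit Memory (UM) codes \cite{Lee} and Partial Unit Memory (PUM) codes \cite{Lauer} are convolutional codes that can be decoded with block decoders. The standard algorithm, due to Dettmar and Sorger \cite{DS}, uses four constituent codes in four steps. It was later combined with list decoding \cite{PWB}, the rank metric \cite{WSS} and streaming \cite{KB}. Puchinger, M\"uelich and Bossert \cite{PMB} computed its success probability in memoryless channels and asked for an extension to channels with memory. In this algorithm, a block tells its neighbor either all of their shared symbols or none.

For \emph{erasures}, partial knowledge can be passed on by linear algebra, and more is known. Su et al.\ \cite{Su} used Martinian's information debt \cite{Mar} to find the exact failure probability of random linear streaming codes over large fields. This was extended to Gilbert--Elliott channels in \cite{Huang}, and explicit codes were given in \cite{KVRK}. For \emph{errors}, we know of no improvement on the expressions of \cite{PMB}.

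In this paper, we show how to pass on partial knowledge in the presence of errors, using only block decoders of the intermediate constituent codes. We obtain the following results.
\begin{itemize}
\item Theorems~\ref{thm:PUM}--\ref{thm:Markov} give the success probability for arbitrary constituent decoding radii, in channels with or without memory. The two main theorems of \cite{PMB} are the case in which the memory is not split.
\item Theorem~\ref{thm:opt} shows that, in the Hamming metric over large fields, the expression with the Singleton radii is the worst-case optimum over all linear codes and all list decoders.
\item Theorems~\ref{thm:unique} and~\ref{thm:folded} give efficient decoders, at a small loss in rate.
\item Theorem~\ref{thm:threshold} exhibits a range of channels in which, for growing block length, the success probability of \cite{PMB} inside a long sequence tends to $0$, while ours tends to $1$.
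\end{itemize}

Several ingredients are borrowed. Our recursions generalize the information debt to arbitrary decoding radii. With Reed--Solomon constituents and the finest splitting, our codes are, up to time reversal and scaling, the weighted Reed--Solomon convolutional codes of memory one, whose distance profile was studied in \cite{ANNR}. Staggering data so that it can be decoded successively is the idea of zigzag decoding \cite{GK,SG} and of sliding-window superposition coding \cite{Wang}.

\section{(Partial) Unit Memory Codes}

Let $\F=\F_q$ and $1\le k_1\le\min\{k,n-k\}$. An $(n,k|k_1)$ code is given by matrices $\G_0^*,\G_1^*\in\F^{k_1\times n}$ and $\G_0^\diamond\in\F^{(k-k_1)\times n}$ whose $k+k_1$ rows are linearly independent. It is a PUM code if $k_1<k$ and a UM code if $k_1=k$.

Fix a divisor $m$ of $k_1$. We cut $\G_0^*$ into \emph{fragments} $\G_{0,1},\dots,\G_{0,m}$ of $k_1/m$ consecutive rows each, and likewise $\G_1^*$ into $\G_{1,1},\dots,\G_{1,m}$. For $0\le a,b\le m$, define the row space
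\[
\C_{a,b}:=\big\langle \G_{1,m-a+1},\dots,\G_{1,m},\ \G_0^\diamond,\ \G_{0,1},\dots,\G_{0,b}\big\rangle ,
\]
of dimension $k-k_1+(a+b)k_1/m$. The four classical constituent codes are the corners of this family:
\[
\C_\alpha=\C_{m,m},\qquad \C_0=\C_{0,m},\qquad \C_1=\C_{m,0},\qquad \C_{01}=\C_{0,0}.
\]

In the \emph{Reed--Solomon construction}, the rows of $\G_1^*,\G_0^\diamond,\G_0^*$ are, in this order, the evaluations of $1,x,\dots,x^{k+k_1-1}$ at $n$ distinct nonzero points. Each $\C_{a,b}$ is then spanned by consecutive powers of $x$, so it is a generalized Reed--Solomon code. Consecutive Frobenius powers give Gabidulin codes in the same way.

\subsection{Encoding}

Information vectors $\bm i_v=(\bm i_v^*,\bm i_v^\diamond)$ with $\bm i_0^*=\bm i_L^*=\bm 0$ are encoded into\footnote{In \cite{PMB}, also $\bm i_L^\diamond=\bm0$. The analysis there does not use this, and we let $\bm i_L^\diamond$ carry data.}
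\[
\bm c_v=\bm i_v^*\G_0^*+\bm i_v^\diamond\G_0^\diamond+\bm i_{v-1}^*\G_1^*,\qquad v=1,\dots,L.
\]

Let $\K=\F(z)$ be an extension of degree $D\ge m$. The \emph{staggered code} is the code over $\K$ obtained by replacing each $\G_{1,j}$ by $z^{j-1}\G_{1,j}$. It is again a time-invariant linear $(n,k|k_1)$ code, and the scaling changes none of its constituent codes. For $m=D=1$, it is the original code.

A vector over $\K$ splits into \emph{layers} over $\F$ by $\bm y=\sum_{d=0}^{D-1}\bm y^{[d]}z^d$, and we put $\bm y^{[d]}=\bm0$ for $d<0$. Write $\bm i_v^*=(\bm s_{v,1},\dots,\bm s_{v,m})$. The entries of the $\bm s_{v,j}^{[d]}$ with $d+j-1\ge D$ form the \emph{overflow} of block $v$. It consists of $\omega:=k_1(m-1)/2$ symbols of $\F$, whatever $D$ is. If all overflows are zero, then
\begin{equation}\label{eq:cell}
\bm c_v^{[d]}=\sum_{j=1}^m\bm s_{v,j}^{[d]}\G_{0,j}+(\bm i_v^\diamond)^{[d]}\G_0^\diamond+\sum_{j=1}^m\bm s_{v-1,j}^{[d-j+1]}\G_{1,j}.
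\end{equation}
We call this word the \emph{cell} $(v,d)$. The sequences with zero overflow form the \emph{shortened} staggered code. It is $\F$-linear and keeps a fraction at least $1-m/(2D)$ of the rate.

\subsection{Decoding}\label{sec:dec}

We receive $\bm r_v=\bm c_v+\bm e_v$ and put $X_v:=\wt(\bm e_v)$. The weight may come from any translation-invariant metric in which no layer is heavier than the whole word, such as the Hamming or the rank metric. We assume that each $\C_{a,b}$ has a decoder over $\F$ that returns at most $\ell$ codewords, including all within distance $\tau(a,b)$, and that $\tau$ is non-increasing in both arguments. The radii of \cite{PMB} are $\tau_\alpha=\tau(m,m)$, $\tau_0=\tau(0,m)$, $\tau_1=\tau(m,0)$ and $\tau_{01}=\tau(0,0)$.

The decoder reads a window $J=[l_0,r_0]\subseteq[1,L]$ of $W$ blocks. A \emph{plan} is an interval $[l,r]\subseteq J$ with numbers $b_{l-1},\dots,b_r\in\{0,\dots,m\}$ such that
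\[
b_{l-1}=\begin{cases}0,& l>1,\\ m,& l=1,\end{cases}\qquad\qquad
b_r=\begin{cases}m,& r<L,\\ 0,& r=L.\end{cases}
\]
It assigns the first $b_v$ fragments of $\bm i_v^*$ to block $v$ and the others to block $v+1$. The plan \emph{covers} the blocks in $[l,r]$, and it \emph{fits} if
\[
X_v\le\tau(m-b_{v-1},b_v)\qquad\text{for all }v\in[l,r].
\]
For every plan, the decoder does the following.
\begin{enumerate}
\item Guess the overflows of blocks $l-1,\dots,r$ and subtract their contribution from the received words. For the shortened code, this step is omitted.
\item Put $o_l=0$ and $o_{v+1}=o_v+b_v-\frac12$. Sort the cells $(v,d)$ with $v\in[l,r]$ by increasing $o_v-d$, breaking ties arbitrarily.
\item Go through the cells in this order. From $\bm r_v^{[d]}$, subtract the terms of \eqref{eq:cell} with $\G_{0,j}$, $j>b_v$, and those with $\G_{1,j}$, $j\le b_{v-1}$. Decode the result in $\C_{m-b_{v-1},b_v}$ and branch over the returned codewords.
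\end{enumerate}
The completed branches give the candidates. Their number is at most
\begin{equation}\label{eq:list}
W^2(m+1)^{W-1}\,q^{\omega(W+1)}\,\ell^{DW},
\end{equation}
where the power of $q$ is absent for the shortened code. For $\ell=1$, this bound does not depend on $D$.

\begin{lemma}\label{lem:wave}
All terms subtracted in Step~3 are known when they are needed. If the plan fits, one branch yields the sent $\bm i_{v-1}^*$ and $\bm i_v$ for every covered block $v$.
\end{lemma}

\begin{proof}
Outside the overflow, $\bm s_{v,j}^{[d]}$ occurs exactly in the cells $(v,d)$ and $(v+1,d+j-1)$. For $l\le v<r$, their sorting keys differ by
\[
\big(o_{v+1}-(d+j-1)\big)-(o_v-d)=b_v-j+\tfrac12 .
\]
If $j\le b_v$, the cell in block $v$ comes first. It decodes $\bm s_{v,j}^{[d]}$, and the other cell subtracts it. If $j>b_v$, both the order and the roles are reversed. Overflow terms and terms with a negative layer index are zero. At either end of $[l,r]$, nothing is subtracted, except for $\bm i_0^*=\bm0$ or $\bm i_L^*=\bm0$. This proves the first claim.

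For the second, take the correct guess in Step~1, so that \eqref{eq:cell} holds by linearity. If all earlier cells are correct, the decoder of cell $(v,d)$ sees a word of $\C_{m-b_{v-1},b_v}$ plus $\bm e_v^{[d]}$. Since $\wt(\bm e_v^{[d]})\le X_v\le\tau(m-b_{v-1},b_v)$, it returns the sent word, which determines its coefficients. By induction, one branch is correct in all cells. The cells of block $v$ contain all symbols of $\bm i_{v-1}^*$ and $\bm i_v$ outside the overflow.
\end{proof}

Accordingly, we say that $\bm i_t$ is \emph{found} if some fitting plan covers $t$. For UM codes we have $\bm i_t=\bm i_t^*$, and a fitting plan that covers $t+1$ also counts. As in \cite{PMB}, this is a condition on the weights that ensures that $\bm i_t$ is among the candidates. Accidental successes beyond the radii are not counted.

\section{New Expressions for the Success Probability}

Let $P_t:=\Prob(\bm i_t\text{ is found})$, where $t\in J$, and also $t+1\in J$ for UM codes. Unless stated otherwise, the joint distribution of $X_1,\dots,X_L$ is arbitrary. With $\max\emptyset:=0$, define
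\[
\varphi(a,x):=m-\max\{b: x\le\tau(a,b)\},\qquad
\psi(b,x):=m-\max\{a: x\le\tau(a,b)\}.
\]
The \emph{forward} and \emph{backward debts} are
\[
F_v:=\varphi(F_{v-1},X_v),\qquad B_v:=\psi(B_{v+1},X_v)\qquad(v\in J).
\]
They start from $F_{l_0-1}=0$ if $l_0=1$ and $F_{l_0-1}=m$ otherwise, and from $B_{r_0+1}=0$ if $r_0=L$ and $B_{r_0+1}=m$ otherwise.

If the $X_v$ are independent copies of a random variable $X$ and $J=[1,L]$, the debts are Markov chains on $\{0,\dots,m\}$ with transition matrices
\[
\Phi_{a,a'}=\Prob(\varphi(a,X)=a'),\qquad \Psi_{b,b'}=\Prob(\psi(b,X)=b').
\]
We call this the \emph{memoryless case}. The distributions of $F_v$ and $B_v$ are then
\[
Q_v(a):=(\Phi^v)_{0,a},\qquad R_v(b):=(\Psi^{L-v+1})_{0,b}.
\]

\begin{lemma}\label{lem:plan}
Some fitting plan covers $t$ if and only if $X_t\le\tau(F_{t-1},B_{t+1})$.
\end{lemma}

\begin{proof}
Consider a fitting plan. Its boundary condition gives $F_{l-1}\le m-b_{l-1}$. If $F_{v-1}\le m-b_{v-1}$ for some $v\in[l,r]$, then $X_v\le\tau(m-b_{v-1},b_v)\le\tau(F_{v-1},b_v)$, so $F_v\le m-b_v$. The same induction from the right gives $B_{v+1}\le b_v$. If the plan covers $t$, it follows that $X_t\le\tau(m-b_{t-1},b_t)\le\tau(F_{t-1},B_{t+1})$.

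Conversely, assume the inequality. Let $l\le t$ be the largest index in $J$ with $F_{l-1}=m$. If there is none, then $l_0=1$ and we take $l=1$. Similarly, let $r\ge t$ be the smallest index in $J$ with $B_{r+1}=m$, or $r=L$ if there is none. Then
\[
b_v:=m-F_v\quad(l-1\le v<t),\qquad b_v:=B_{v+1}\quad(t\le v\le r)
\]
is a plan. For $l\le v<t$, we have $F_v<m$, and hence $X_v\le\tau(F_{v-1},m-F_v)$. For $t<v\le r$, we have $B_v<m$, and hence $X_v\le\tau(m-B_v,B_{v+1})$. Together with the assumed inequality, this says that the plan fits.
\end{proof}

\subsection{Partial Unit Memory Codes ($k_1<k$)}

\begin{theorem}\label{thm:PUM}
For a staggered PUM code, $P_t=\Prob\big(X_t\le\tau(F_{t-1},B_{t+1})\big)$. In the memoryless case,
\[
P_t=\sum_{a,b=0}^m Q_{t-1}(a)\,R_{t+1}(b)\,\Prob\big(X\le\tau(a,b)\big).
\]
\end{theorem}

\begin{proof}
The first claim is Lemma~\ref{lem:plan}. The second follows since $F_{t-1}$, $X_t$ and $B_{t+1}$ depend on disjoint sets of weights.
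\end{proof}

\subsection{Unit Memory Codes ($k_1=k$)}

\begin{theorem}\label{thm:UM}
For a staggered UM code, $P_t=\Prob(F_t+B_{t+1}\le m)$. In the memoryless case,
\[
P_t=\sum_{a+b\le m}Q_t(a)\,R_{t+1}(b).
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:plan}, $\bm i_t$ is found if and only if
\[
X_t\le\tau(F_{t-1},B_{t+1})\quad\text{or}\quad X_{t+1}\le\tau(F_t,B_{t+2}).
\]
By the definitions of $\varphi$ and $\psi$, either inequality implies $F_t+B_{t+1}\le m$. Conversely, let $F_t+B_{t+1}\le m$. If $F_t<m$, then $X_t\le\tau(F_{t-1},m-F_t)\le\tau(F_{t-1},B_{t+1})$. Otherwise $B_{t+1}=0$, so $X_{t+1}\le\tau(m,B_{t+2})=\tau(F_t,B_{t+2})$. In the memoryless case, $F_t$ and $B_{t+1}$ are independent.
\end{proof}

To compare with \cite{PMB}, take the memoryless case with $m=1$ and $\tau_0=\tau_1$. Let $p_a,p_b,p_c$ be the probabilities of $X\le\tau_\alpha$, $\tau_\alpha<X\le\tau_0$ and $\tau_0<X\le\tau_{01}$, and abbreviate $Q_v=Q_v(0)$, $R_v=R_v(0)$. Then $Q_v=p_a+p_bQ_{v-1}$ and $R_v=p_a+p_bR_{v+1}$, and our two expressions become
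\begin{equation}\label{eq:old}
\begin{aligned}
&p_a+p_b(Q_{t-1}+R_{t+1}-Q_{t-1}R_{t+1})+p_cQ_{t-1}R_{t+1}&&\text{(PUM)},\\
&Q_t+R_{t+1}-Q_tR_{t+1}&&\text{(UM)}.
\end{aligned}
\end{equation}
These are the probabilities in \cite[Theorems~1 and~2]{PMB}. For general $m$, the same events are obtained by allowing only plans with all $b_v\in\{0,m\}$. Hence $P_t$ is never smaller than \eqref{eq:old}.

The debts are particularly simple for $m=k_1$ and the radii
\begin{equation}\label{eq:radii}
\tau(a,b)=\big\lfloor (n-\dim\C_{a,b})/\lambda\big\rfloor,\qquad\lambda\in\{1,2\}.
\end{equation}
Here $\lambda=2$ is bounded-minimum-distance decoding of Reed--Solomon or Gabidulin codes, and $\lambda=1$ gives the \emph{Singleton radii}. Put $Y_v:=\lambda X_v-(n-k)$ and $\clip(y):=\min\{k_1,\max\{0,y\}\}$. Since $X_v\le\tau(a,b)$ means $a+Y_v+b\le k_1$, we get
\begin{equation}\label{eq:walk}
F_v=\clip(F_{v-1}+Y_v),\qquad B_v=\clip(B_{v+1}+Y_v),
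\end{equation}
and $\bm i_t$ is found if and only if
\begin{equation}\label{eq:good}
F_{t-1}+Y_t+B_{t+1}\le k_1\quad\text{(PUM)},\qquad\quad F_t+B_{t+1}\le k_1\quad\text{(UM)}.
\end{equation}

\subsection{Channels with Memory}

Let $Z_1,\dots,Z_L$ be a Markov chain of channel states with finite state space and transition matrix $T$. Given all states, let the $X_v$ be independent with distributions $\mu_{Z_v}$. An example is a Gilbert--Elliott burst channel whose state changes between blocks. Define
\begin{align*}
\alpha_{v+1}(y',a')&=\sum_{y,a}\alpha_v(y,a)\,\mu_y\{x:\varphi(a,x)=a'\}\,T_{y,y'},\\
\beta_{v-1}(y',b')&=\sum_{y,b}T_{y',y}\,\mu_y\{x:\psi(b,x)=b'\}\,\beta_v(y,b),
\end{align*}
starting from $\alpha_{l_0}(y,a)=\Prob(Z_{l_0}=y)\,\mathbf 1[a=F_{l_0-1}]$ and $\beta_{r_0}(y,b)=\mathbf 1[b=B_{r_0+1}]$.

\begin{theorem}\label{thm:Markov}
Let $S_{a,b}=\{x:x\le\tau(a,b)\}$ for PUM codes and $S_{a,b}=\{x:\varphi(a,x)+b\le m\}$ for UM codes. In the above channel,
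\[
P_t=\sum_{y,a,b}\alpha_t(y,a)\,\beta_t(y,b)\,\mu_y(S_{a,b}).
\]
\end{theorem}

\begin{proof}
Given $Z_v$, the states and weights before $v$, the weight $X_v$, and the states and weights after $v$ are independent. By induction, it follows that $\alpha_v(y,a)=\Prob(Z_v=y,F_{v-1}=a)$ and $\beta_v(y,b)=\Prob(B_{v+1}=b\mid Z_v=y)$. Now condition on $Z_t$ in Theorems~\ref{thm:PUM} and~\ref{thm:UM}.
\end{proof}

For $m=1$, this is the success probability of the four-step decoder, which answers the question of \cite{PMB} for these channels. Streaming with a delay of $w$ blocks is the case $r_0=t+w$.

\subsection{Optimality}

In this subsection, we use the Hamming metric. Let $P_t^*$ be the probability of \eqref{eq:good} for $\lambda=1$ and $J=[1,L]$. It depends only on $n,k,k_1$ and the distribution of the weights. The next lemma is a dimension count in the spirit of the column distance bound \cite{GRS}.

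\begin{lemma}\label{lem:conv}
Consider any $(n,k|k_1)$ code over any finite field $\K$. If $x_1,\dots,x_L\in\{0,\dots,n\}$ violate \eqref{eq:good} for $\lambda=1$ and $J=[1,L]$, there is a code sequence with $\bm i_t\neq\bm0$ and $\wt(\bm c_v)\le x_v$ for all $v$.
\end{lemma}

\begin{proof}
Let $V\subseteq\K^n$ be a subspace, $\pi$ a linear map on $V$, and $0\le N\le n$. We claim that there is a set $S$ of $N$ positions such that the subspace $V_S$ of words vanishing on $S$ satisfies
\begin{equation}\label{eq:dim}
\dim\pi(V_S)\ge\min\{\dim\pi(V),\ \dim V-N\}.
\end{equation}
If $N\ge\dim\ker\pi$, let $S$ contain an information set of $\ker\pi$. Then $\pi$ is injective on $V_S$, and $\dim V_S\ge\dim V-N$. Otherwise, choose $S$ inside an information set of $\ker\pi$. Then every word of $V$ can be made zero on $S$ by adding a word of $\ker\pi$, so $\pi(V_S)=\pi(V)$.

Next, we construct subspaces $A_v\subseteq\K^{k_1}$ of dimension $F_v$ such that each element is the value of $\bm i_v^*$ in some sequence with $\bm i_0^*=\bm0$ and $\wt(\bm c_u)\le x_u$ for all $u\le v$. Let $A_0=\{\bm0\}$. Given $A_{v-1}$, apply \eqref{eq:dim} to $V=A_{v-1}\G_1^*+\C_0$, to $N=n-x_v$, and to the map $\pi$ that reads off $\bm i_v^*$. Since $\dim V=F_{v-1}+k$, the space $\pi(V_S)$ has dimension at least $\clip(F_{v-1}+Y_v)=F_v$, and we choose $A_v$ inside it. Symmetrically, there are spaces $A'_v$ of dimension $B_v$ consisting of values of $\bm i_{v-1}^*$ that can be continued to $\bm i_L^*=\bm0$ with $\wt(\bm c_u)\le x_u$ for all $u\ge v$.

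For a UM code, $F_t+B_{t+1}>k_1$. Hence $A_t\cap A'_{t+1}$ contains a nonzero vector, at which we join the two partial sequences.

For a PUM code, apply \eqref{eq:dim} to $V=A_{t-1}\G_1^*+\C_{01}+A'_{t+1}\G_0^*$, to $N=n-x_t$, and to the map $\pi$ that reads off $\bm i_t$. We have $\dim\pi(V)\ge k-k_1\ge1$ and $\dim V-N=F_{t-1}+Y_t+B_{t+1}-k_1\ge1$. So there is a block $\bm c_t\in V$ of weight at most $x_t$ with $\bm i_t\ne\bm0$. By the choice of $V$, it extends in both directions.
\end{proof}

\begin{theorem}\label{thm:opt}
Fix $n,k,k_1,L,t$ and any joint distribution of the Hamming weights $X_1,\dots,X_L$. Let the information be uniformly distributed.
\begin{enumerate}
\item For every $(n,k|k_1)$ code over a finite field $\K$, there are random error words with this weight distribution, independent of the information, for which every decoder with at most $\Lambda$ candidates lists $\bm i_t$ with probability at most
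\[
P_t^*+\frac{\Lambda}{|\K|-1}.
\]
\item Let $q>n$, $m=k_1$ and $D\ge k_1$. The staggered Reed--Solomon construction over $\K=\F_{q^D}$ has a decoder that lists $\bm i_t$ with probability at least $P_t^*$ for all error words with this weight distribution. It outputs at most
\[
\Lambda_0:=2^{nL}L^2(k_1+1)^{L-1}q^{\omega(L+1)}
\]
candidates, a number independent of $D$.
\end{enumerate}
Thus, for list sizes $\Lambda_0\le\Lambda=o(q^D)$, the best worst-case success probability of $(n,k|k_1)$ codes over $\F_{q^D}$ tends to $P_t^*$ as $D\to\infty$.
\end{theorem}

\begin{proof}
For the first part, draw the weights $x_v$. If they satisfy \eqref{eq:good}, take any error words with these weights. Otherwise, let $\bm c'$ be the sequence of Lemma~\ref{lem:conv} and $\bm i'$ its information sequence. Choose $\bm y$ with $\wt(\bm y_v)=x_v$ for all $v$ that agrees with $\bm c'$ on the support of $\bm c'$. Put $\bm e=\bm y-\xi\bm c'$, with $\xi$ uniform in $\K\setminus\{1\}$. Then $\wt(\bm e_v)=x_v$.

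The received sequence is $\bm y$ plus the encoding of $\bm i-\xi\bm i'$. Since $\bm i$ is uniform, $\bm i-\xi\bm i'$ is independent of $\xi$. As $\bm i'_t\ne\bm0$, the vector $\bm i_t$ is uniform on $|\K|-1$ values, even given the weights and $\bm i-\xi\bm i'$. A list contains it with probability at most $\Lambda/(|\K|-1)$.

For the second part, try all $2^{nL}$ supports of the error sequence. For each of them, run the decoder of Section~\ref{sec:dec} with $J=[1,L]$ and with constituent decoders that erase the guessed positions and return the consistent codeword if it is unique. All $\C_{a,b}$ are MDS, so for the true support they return the sent word whenever $X_v\le n-\dim\C_{a,b}$. This is all that the proof of Lemma~\ref{lem:wave} uses. Hence $\bm i_t$ is listed whenever \eqref{eq:good} holds with $\lambda=1$. The list size follows from \eqref{eq:list} with $\ell=1$.
\end{proof}

The upper bound concerns guarantees that depend only on the weights, as those of \cite{PMB} do. The error words in its proof may be dependent even if their weights are independent, and a particular code may do better on a particular channel.

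\section{Applications}

\subsection{Fast Decoding}

The bound \eqref{eq:list} is exponential in the window length, and the decoder of Theorem~\ref{thm:opt} is exhaustive. We give two efficient variants. The first returns a single word instead of a list. It uses the known device of pruning lists by a random check, cf.\ \cite{GS}.

\begin{theorem}\label{thm:unique}
Consider a staggered PUM code, $J=[1,L]$, and $1\le h\le k-k_1$. Let $\eta:=\ell(m+1)^2LD\,q^{-h}$. For every distribution of the error sequence, there is a time-invariant $\F$-linear subcode of rate $(k-h-\omega/D)/n$ with a decoder that
\begin{itemize}
\item makes at most $(2m+1)LD$ calls to the constituent decoders,
\item outputs at most one word for each $\bm i_t$, and outputs the correct one with probability at least $P_t-\eta$.
\end{itemize}
\end{theorem}

\begin{proof}
We start from the shortened code. Split the $k+k_1$ coefficients of a cell \eqref{eq:cell} into $\bm w'$, the last $h$ entries of $(\bm i_v^\diamond)^{[d]}$, and the remaining entries $\bm w$. The encoder sets $\bm w'=\bm w\bm H$ in every cell, for one uniformly random matrix $\bm H$ over $\F$. This is possible since $\bm w'$ occurs in no other cell, and it gives the stated rate.

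The decoder keeps track of the known symbols, starting with those that are zero by definition. The \emph{type} of an unsolved cell is the smallest pair $(a,b)$ for which all fragments with unknown coefficients belong to $\C_{a,b}$. At the start, and whenever the type of a cell changes, we subtract the terms outside $\C_{a,b}$ and decode in $\C_{a,b}$. If a candidate passes the check, we accept it, and the symbols of the cell become known. Types only decrease, so a cell causes at most $2m+1$ calls.

Before each call, we subtract the codeword that agrees with the input on a fixed information set, and afterwards we add it to all candidates. If the known symbols are correct, the differences between the candidates and the sent word then depend only on $\bm e_v^{[d]}$ and $(a,b)$. Thus the error sequence alone determines a set of at most $\ell(m+1)^2LD$ nonzero differences $(\bm w,\bm w')$. Each satisfies $\bm w'=\bm w\bm H$ with probability at most $q^{-h}$. So we can fix $\bm H$ such that, with probability at least $1-\eta$, none does. In this event, by induction, only correct candidates are accepted.

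Suppose that in this event the decoder stops with an unsolved cell in a fitting plan. Let $(v,d)$ be the first such cell in the order of that plan. By Lemma~\ref{lem:wave}, its type is at most $(m-b_{v-1},b_v)$ in both entries. Its last call was therefore within the radius and returned the sent word, which passes the check. This is a contradiction.
\end{proof}

The second variant works for all error words of the given weights and comes close to $P_t^*$. For $\varepsilon>0$, let $P_t^*(\varepsilon)$ be defined like $P_t^*$, with $X_v+\varepsilon n$ in place of $X_v$ in \eqref{eq:walk} and \eqref{eq:good}.

A Reed--Solomon code of length $nf<q$, evaluated at consecutive powers of a primitive element, is \emph{folded} by reading $f$ consecutive positions as one symbol. We use the following result (see \cite{GR,GW} for the algorithm and \cite[Theorem~3.1]{KRSW} for the list size). For every $\rho>0$, there are $f_0$ and $\ell$ such that, for $f\ge f_0$, a folded code of dimension $\kappa f$ has at most $\ell$ codewords within $n-\kappa-\rho n$ symbols of any word. For fixed $\rho$ and $f$, they can be computed in time polynomial in $q$.

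\begin{theorem}\label{thm:folded}
Fix $0<\varepsilon<1$. For all $n,k,k_1$, there is an explicit time-invariant $\F$-linear code with blocks of $n$ symbols from an alphabet of size polynomial in $n$, with at most $k_1$ symbols of memory and rate at least $(1-\varepsilon)k/n$, with the following property. For any errors with Hamming weights $X_v$, a decoder with delay $\lceil2/\varepsilon\rceil$ lists $\bm i_t$ with probability at least $P_t^*(\varepsilon)$. Its list size is bounded in terms of $\varepsilon$ alone, and its time per block is polynomial in $n$ and independent of $L$.
\end{theorem}

\begin{proof}
Let $\rho=\varepsilon/4$, $m=\lceil4/\varepsilon\rceil$, $D=\lceil m/\varepsilon\rceil$ and $w=\lceil2/\varepsilon\rceil$. Let $f$ be the least multiple of $m$ with $f\ge f_0$, and let $q$ be a power of two with $nf<q\le2nf$. We take the shortened staggered code of the $(nf,kf|k_1f)$ Reed--Solomon construction and fold it. Up to column multipliers, each $\C_{a,b}$ is a folded Reed--Solomon code. With $g:=k_1/m\le\varepsilon n/4$, we may thus use
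\[
\tau(a,b)=n-k+k_1-g(a+b)-\varepsilon n/4 .
\]
We decode in the window $[t-w,t+w]\cap[1,L]$. The claims on rate, list size and time follow from $m/(2D)\le\varepsilon$ and \eqref{eq:list}.

Let $F_v,B_v$ be the debts of this decoder, and let $Y_v^+,F_v^+,B_v^+$ be the quantities defining $P_t^*(\varepsilon)$. The condition $X_v\le\tau(a,b)$ reads
\begin{equation}\label{eq:slack}
ga+Y_v^+-\tfrac34\varepsilon n\le g(m-b).
\end{equation}
Rounding up to a multiple of $g$ costs at most $\varepsilon n/4$, so $gF_v\le\clip(gF_{v-1}+Y_v^+-\varepsilon n/2)$. Since $\clip$ is non-decreasing and $1$-Lipschitz,
\[
gF_v-F_v^+\le\max\{0,\ gF_{v-1}-F_{v-1}^+-\varepsilon n/2\}.
\]
The initial difference is $0$ if the window starts at block $1$, and at most $k_1\le w\varepsilon n/2$ otherwise. Hence $gF_{t-1}\le F_{t-1}^+$ and $gF_t\le F_t^+$. In the same way, $gB_{t+1}\le B_{t+1}^+$. By \eqref{eq:slack}, condition \eqref{eq:good} for the shifted weights now implies the event in Theorem~\ref{thm:PUM} or Theorem~\ref{thm:UM}, respectively.
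\end{proof}

These codes are linear only over $\F$, so the upper bound of Theorem~\ref{thm:opt} is not claimed for them.

\subsection{Comparison with Block Codes and Four-Step Decoding}

Let the $X_v$ be independent and binomial with parameters $n$ and $p$, and use $m=k_1$ and the radii \eqref{eq:radii}. Independent $(n,k)$ block codes with radius $\tau_0$ fail with probability $\Prob(X>\tau_0)$. By \cite[Theorems~3 and~4]{PMB}, the four-step decoder does better if $p$ is small enough. For large $n$, the new decoder does better for every $p$ below the relative radius of the block code.

Let $k=Rn$ and $k_1=\nu n$ with fixed $0<\nu\le R$ and $R+\nu<1$. Put $\delta=(1-R)/\lambda$ and $\delta_\alpha=(1-R-\nu)/\lambda$, and let $\KL$ be the binary Kullback--Leibler divergence. On $[\delta_\alpha,\delta]$, the function $\KL(\delta_\alpha\|p)$ increases from $0$, and $\KL(\delta\|p)$ decreases to $0$. Let $p^\circ\in(\delta_\alpha,\delta)$ be the point at which they agree.

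\begin{theorem}\label{thm:threshold}
Let $0<p<\delta$, $\gamma=e^{-n\KL(\delta\|p)}$ and $\theta=\ln\frac{\delta(1-p)}{p(1-\delta)}$.
\begin{enumerate}
\item For all $t$, $L$ and $w\ge1$, the window $[t-w,t+w]\cap[1,L]$ gives
\[
1-P_t\le e^{-\theta k_1/\lambda}\frac{\gamma}{(1-\gamma)^2}+2e^{\theta k_1/\lambda}\gamma^w .
\]
For a large enough constant $w$, the ratio $(1-P_t)/\Prob(X>\tau_0)$ thus tends to $0$ exponentially in $n$, uniformly in $t$ and $L$.
\item If $p>p^\circ$, the limit of the four-step success probability \eqref{eq:old} for $t,L-t\to\infty$ tends to $0$ as $n\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
We have $\theta>0$ and $\mathrm E\,e^{\theta Y_v/\lambda}=\gamma$. By Markov's inequality, a sum of $u$ of the $Y_v$ exceeds $y$ with probability at most $e^{-\theta y/\lambda}\gamma^u$.

First let $J=[1,L]$. By \eqref{eq:walk}, $F_v$ is at most the largest sum of consecutive increments ending at $v$, where the empty sum is allowed. The analogous bound holds for $B_v$. If \eqref{eq:good} fails, some interval containing $t$ therefore has sum greater than $k_1$. (For UM codes, note that $F_t>0$ in this case.) At most $u$ intervals of length $u$ contain $t$, and summing over $u$ gives the first term.

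If the window starts at $t-w>1$, its forward debt is at least that for $[1,L]$, and the two agree once it reaches $0$. It does so by time $t-1$ unless $Y_{t-w}+\dots+Y_{t-1}>-k_1$. Together with the same event on the right, this gives the second term. The claim on the ratio follows from the standard estimate $\Prob(X>\tau_0)=\gamma e^{-o(n)}$.

For the second part, $Q_v$ and $R_v$ tend to $A=p_a/(1-p_b)\ge p_a$, so both limits in \eqref{eq:old} are at most $3A$. By the Chernoff bound for $p_a$,
\[
A\le\frac{p_a}{\Prob(X>\tau_0)}\le e^{-n(\KL(\delta_\alpha\|p)-\KL(\delta\|p))+o(n)}\to0.\qedhere
\]
\end{proof}

The gain is already large for short codes. Table~\ref{tab} uses the $(15,5)$ UM parameters of \cite[Figure~1]{PMB}, whose radii $\tau_\alpha=5$ and $\tau_0=10$ are those of \eqref{eq:radii} with $\lambda=1$.

\begin{table}[h]
\centering
\begin{tabular}{c|ccc}
$p$ & block code & four-step decoder \cite{PMB} & Theorem~\ref{thm:UM}, $m=5$\\ \hline
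$0.5$ & $5.9\cdot10^{-2}$ & $7.9\cdot10^{-2}$ & $1.3\cdot10^{-4}$\\
$0.6$ & $0.22$ & $0.75$ & $0.032$
\end{tabular}
\caption{Failure probabilities for $t,L-t\to\infty$, rounded to two digits. The last column is computed from the stationary distribution of the six-state chain \eqref{eq:walk}.}
\label{tab}
\end{table}

\section{Conclusion}

Staggering the memory lets block decoders share it between neighboring blocks in any proportion. The resulting success probability is governed by two debt recursions, and with the Singleton radii it is the worst-case optimum of linear (P)UM codes over large fields in the Hamming metric. It remains open to find the optimum over a fixed small field, and to reach it in polynomial time without any loss in rate.

\end{document}
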